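# Byzantine-Resilient Subspace Aggregation Below the Local Spectral Threshold: Sharp Limits for Gaussian Spiked PCA with Many Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how few samples per node are needed for Byzantine-resilient federated PCA when, as in the Subspace Median algorithm of Singh and Vaswani, each node sends only its top $r$ sample eigenvectors. Each of $L$ nodes has $\tilde q$ Gaussian samples with covariance $I_n+\Delta U^*U^{*\top}$. The rank $r$, the known gap $\Delta$ and the Byzantine fraction $\tau<1/2$ are fixed, and the Byzantine set does not depend on the data. We let $n\to\infty$ with $\Delta^2\tilde q/n\to t^2\in(0,1)$, so that each local estimate is asymptotically orthogonal to the truth.

We show that such an estimate is asymptotically equivalent to $r$ independent Gaussian samples whose signal variance has been amplified to $v=(1+\Delta)/(1-t)^2$. When $L/n\to\infty$, the minimax subspace error is governed by
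$$b=\frac{\sqrt v}{(v-1)\sqrt r}\;T_r^{-1}\!\Big(\frac1{2(1-\tau)}\Big),$$
where $T_r$ is Student's distribution function. The error lies between $b$ and $2b$ if $b\le1/2$, and it is $(1+o(1))b$ as $b\to0$. For $r=1$ and $b<\sqrt3/4$ it is exactly $\sin(\frac12\arcsin 2b)$. When $L/n\to0$, no recovery is possible.

With many nodes, therefore, every fixed accuracy $\epsilon$ can be reached with fewer than $n/\Delta^2$ samples per node. For $\tau\le0.4$, $\epsilon<1/2$ and $2\Delta\le\tau/(\epsilon\sqrt r)\le1$, the per-node sample complexity is of order $\tau^2n/(\Delta^2r\epsilon^2)$, against $nr/(\Delta^2\epsilon^2)$ for Subspace Median. The rule attaining these limits is not computationally efficient.

## I. INTRODUCTION

In federated principal components analysis (PCA), the data stays at the nodes and a center sees only summaries of it. The most natural summary is a node's own principal subspace estimate, which takes one round and $nr$ numbers to send. Some nodes may be Byzantine: they see all the data, know the center's algorithm, and coordinate their messages.

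Singh and Vaswani [1], [2] showed that these messages can be aggregated resiliently. Their Subspace Median has error at most $23\delta$ when the good nodes have error at most $\delta$. For PCA, it needs order $nr/(\Delta^2\epsilon^2)$ samples at every node, however many nodes there are. This work keeps their messages and determines how far a better center can lower that requirement.

### A. Existing Work

*1) Aggregating local subspaces:* Fan et al. [3] analyzed the averaging of local projection matrices without attacks. Charisopoulos and Damle [4] combined Procrustes alignment with filtering to handle arbitrary node failures. They assume that each good local covariance estimate is within $\Delta/8$ of the truth. Subspace Median of Means [1], [2] pools nodes through multi-round power methods, and saves a factor of order $\tau$ in the per-node sample size. All of these resilient guarantees need the aggregated subspaces to be individually accurate. Lower bounds of the form $\tau/\sqrt{\tilde q}$ [5] do not use the form of the messages, and they vanish in our regime.

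*2) PCA below the spectral threshold:* The threshold $\tilde q=n/\Delta^2$ is the Baik–Ben Arous–Péché transition [6]–[8]. Below it, Bloemendal et al. [9] found the limiting distribution of the overlap of one sample eigenvector with one fixed direction. The factor $v$ already appears in their result. A lower bound against every aggregation rule needs more, namely the joint law of the whole message in total variation.

*3) Minimax bias under contamination:* The two-point attack that we use is classical [10]–[12]. It is tight for one-dimensional Gaussian location [10], and exact results are also known for regression [13]. In high dimensions, the set of plausible parameters can have radius larger than half its diameter. Gupta, Hopkins and Price [14] showed that this loss is unavoidable for robust mean estimation under a covariance bound.

### B. Our Contributions

We work with the Gaussian spiked model, at fixed rank and below the local spectral threshold.

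First, we prove an explicit error floor for every rule that aggregates local eigenvectors. Adding nodes does not lower this floor.

Second, for $L/n\to\infty$ and known $\Delta$, we give a rule that matches the floor (Theorem 3.2). The match is exact at rank one when the floor is below $1/2$. At every rank, the leading constant matches as the floor tends to zero. Theorem 3.3 shows that order $n$ nodes are necessary.

Third, we deduce the per-node sample complexity of these messages (Corollary 4.1). In the range given in the abstract, it is smaller than the Subspace Median requirement by a factor of order $r^2/\tau^2$, and no further gain is possible. In particular, it *decreases* with the rank.

The lower bounds also apply to the sub-Gaussian model of [1], which contains ours. The upper bounds are proved only for the Gaussian spiked model. They reduce the number of samples per node, not the total number.

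### C. Novelty of the Proof Techniques

We obtain the law of a message by conditioning on the sample eigenvalues and on the normalized coordinates of $U^*$ along the eigenvectors that are not sent. What remains is an explicit, nearly Gaussian density. The only asymptotic random matrix input is the limit of the top eigenvalues.

To get the sharp constant, we use the fact that all plausible subspaces must share one contamination budget. A spherical Voronoi argument of Linhart [15], from convex geometry, then shows that the most damaging way to spend this budget is on just two subspaces. This holds exactly at rank one and to leading order in general.

### D. Organization

Sec. II sets up the problem. Sec. III gives the aggregation rule and the main results. Sec. IV derives the sample complexity and compares it with earlier guarantees. Proofs for Sec. III are in Sec. V, and Sec. VI concludes.

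## II. PROBLEM SET-UP, NOTATION, AND PRELIMINARIES

### A. Problem setup

Let $U^*$ be an unknown $n\times r$ matrix with orthonormal columns, and let $P^*=U^*U^{*\top}$. Node $\ell\in[L]$ observes an $n\times\tilde q$ matrix $D_\ell$. All columns are independent $\mathcal N(0,I+\Delta P^*)$ vectors.

A good node sends the matrix $U_\ell$ of the top $r$ eigenvectors of $\Phi_\ell=D_\ell D_\ell^\top/\tilde q$, in order and with independent random signs. An *aggregation rule* is any map, possibly randomized, from the $L$ messages to an $r$-dimensional subspace $U_{out}$. It may depend on $\Delta$, $\tilde q$ and $\tau$.

**Assumption 1** (Attack). A set of at most $\tau L$ nodes, chosen independently of the data, is Byzantine. Their messages may depend on all the data, on $U^*$, and on the center's random numbers.

**Assumption 2** (Regime). The quantities $r\ge1$, $\Delta>0$, $\tau\in(0,1/2)$ and $t\in(0,1)$ are fixed. As $n\to\infty$, $\Delta^2\tilde q/n\to t^2$.

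The error measure is $\mathrm{SD}_F(U,U^*)=\|(I-UU^\top)U^*\|_F$.

**Definition 1.** Given a sequence $L=L_n$, an error $\epsilon$ is *achievable* if some sequence of rules has $\Pr(\mathrm{SD}_F(U_{out},U^*)>\epsilon)\to0$, uniformly over $U^*$, Byzantine sets and attacks. The *minimax error* $\epsilon^*$ is the infimum of the achievable errors.

### B. Notation

We identify a subspace with its projection matrix, so that $\mathrm{SD}_F^2(P,P')=r-\operatorname{tr}(PP')$. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $F$ be the standard normal distribution function. Then $T_r(x)=\mathbb E\,F(x\sqrt{\chi^2_r/r})$ is Student's distribution function with $r$ degrees of freedom. Define
$$v=\frac{1+\Delta}{(1-t)^2},\quad a=1-\frac1v,\quad \kappa=\frac{v-1}{\sqrt v},\quad y=T_r^{-1}\Big(\frac1{2(1-\tau)}\Big),\quad b=\frac{y}{\kappa\sqrt r}.$$

Let $Q_P$ be the law of a good message when $P^*=P$. Let $G_P$ be the law of an $n\times r$ matrix $X$ with independent $\mathcal N(0,I+(v-1)P)$ columns. Its density relative to a standard Gaussian matrix is
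$$\rho_P(X)=v^{-r^2/2}\exp\big(a\|PX\|_F^2/2\big).\tag{1}$$
For probability measures $\mu_1,\dots,\mu_K$, write $\mathcal S(\mu_1,\dots,\mu_K)=\int\max_j d\mu_j$. In particular, $\mathcal S(\mu_1,\mu_2)=1+\mathrm{TV}(\mu_1,\mu_2)$.

### C. Preliminaries

We use three known results.

**Claim 2.1** ([7], with the Marchenko–Pastur law). If $n/\tilde q\to\gamma$ and $\Delta<\sqrt\gamma$, then each of the $r$ largest eigenvalues of $\Phi_\ell$ converges in probability to $\lambda_+=(1+\sqrt\gamma)^2$.

**Claim 2.2** ([16, Ch. 7]). For $n>2r$, the top $r\times r$ block $Z$ of a uniformly distributed $n\times r$ orthonormal frame has density proportional to $\det(I-Z^\top Z)^{(n-2r-1)/2}$ on $\{\|Z\|<1\}$.

**Claim 2.3** ([17]; [18, Sec. 8.3]). Suppose a class of sets is defined by a fixed Boolean formula in $s$ polynomial inequalities of degree at most $d$, with $k$ real parameters. Then its VC dimension is $O(k\log(2ds))$. Over a class of VC dimension $V$, the empirical measure of $N$ i.i.d. points has expected uniform deviation $O(\sqrt{V/N})$.

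The function $x\mapsto F(\sqrt x)$ is concave. Hence, for $c_i\ge0$ and $\chi^2_r$ variables $\xi_i$, Jensen's inequality gives
$$\mathbb E\,F\Big(\sqrt{\textstyle\sum_i c_i\xi_i}\Big)\ \ge\ T_r\Big(\sqrt{r\textstyle\sum_i c_i}\Big),\tag{2}$$
with equality if only one $c_i$ is nonzero. The same concavity gives $T_1\le T_r\le F$ on $[0,\infty)$, and so
$$\tau\ \le\ y\ \le\ \tan\frac{\pi\tau}{2(1-\tau)}.\tag{3}$$
The upper bound is an equality for $r=1$.

## III. RESILIENT AGGREGATION BELOW THE SPECTRAL THRESHOLD

### A. What a local estimate contains

Given a message $U_\ell$, define its *lift* by
$$X_\ell=U_\ell H(\Gamma^\top\Gamma)^{1/2}.$$
Here $H$ is a uniform $r\times r$ orthogonal matrix and $\Gamma$ is an $n\times r$ standard Gaussian matrix. The center draws both independently for each node.

**Lemma 3.1** (Gaussian equivalence). Under Assumption 2, the following hold uniformly in $P,P'$.

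1. If $U_\ell\sim Q_P$, the law of $X_\ell$ is within $o(1)$ of $G_P$ in total variation.
2. $\mathrm{TV}(Q_P,Q_{P'})=\mathrm{TV}(G_P,G_{P'})+o(1)$.

Thus local PCA turns $\tilde q$ samples with signal variance $1+\Delta$ into $r$ samples with signal variance $v$. A good node's $r$ samples are all good together, which is why a larger rank helps.

### B. Proposed rule

Any $K$ rank-$r$ projections $P_1,\dots,P_K$, with repetitions allowed, partition $\mathbb R^{n\times r}$ into the cells
$$E_j=\{X:\ j\text{ is the smallest index maximizing }\|P_jX\|_F\}.$$
Let $\mathcal E_K$ be the class of all such cells. The rule below is a one-sided, $K$-fold version of Yatracos's minimum distance method [19].

> **Algorithm 1.** Parameters: $K\ge2$ and $\eta>0$.
>
> **Nodes** $\ell=1,\dots,L$
> 1. Send $U_\ell$.
>
> **Center**
>
> 2. Lift the messages. Let $\nu$ be the empirical measure of $X_1,\dots,X_L$.
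> 3. Form $\mathcal C=\{P:\ \nu(E)\ge(1-\tau)G_P(E)-\eta\ \text{ for all }E\in\mathcal E_K\}$.
> 4. Output a rank-$r$ projection $P_0$ minimizing $\max_{P\in\mathcal C}\mathrm{SD}_F(P_0,P)$. If $\mathcal C$ is empty, output any subspace.

### C. Main results

**Theorem 3.2** (Minimax error). Let Assumptions 1 and 2 hold, and put
$$\epsilon_0=\sin\big(\tfrac12\arcsin\min\{2b,1\}\big).$$

1. For every sequence $L\to\infty$, $\epsilon^*\ge\epsilon_0$. More precisely, for every rule and every $\epsilon<\epsilon_0$, some $U^*$ and some attack make the error exceed $\epsilon$ with probability at least $1/2-o(1)$.
2. If $L/n\to\infty$, then $\epsilon^*\le b\min\{2,\ 1+C_\tau\sqrt b\}$, where $C_\tau$ depends only on $\tau$.
3. If $L/n\to\infty$, $r=1$ and $b<\sqrt3/4$, then $\epsilon^*=\epsilon_0$.

The upper bounds are obtained by Algorithm 1 with suitable $K$ and $\eta$.

For $b\le1/2$ we have $\epsilon_0\sqrt{1-\epsilon_0^2}=b$, so $\epsilon_0\ge b$. Also, $b\to0$ as $t\uparrow1$, for every $\tau<1/2$.

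As an example, take $r=1$, $\Delta=0.1$, $\tau=0.1$ and $t=1/2$. Each node has a quarter of the samples that it needs for its own estimate to correlate with $U^*$. The minimax error is nevertheless about $0.11$.

Subspace Median returns one of its inputs. By Step 1 of Sec. V-A and a union bound, its error tends to the maximum value $\sqrt r$ whenever $\log L=o(n)$, even without an attack.

The next result shows that the large number of nodes is needed.

**Theorem 3.3** (Too few nodes). Let Assumption 2 hold, let $L/n\to0$, and let $U^*$ be uniformly random. Even with no Byzantine nodes, every rule has $\mathrm{SD}_F(U_{out},U^*)\to\sqrt r$ in probability.

## IV. PER-NODE SAMPLE COMPLEXITY

### A. Corollaries

Let $t^*(\epsilon)$ be the infimum of the values $t\in(0,1)$ at which $\epsilon$ is achievable. The per-node sample complexity is $\tilde q^*=t^*(\epsilon)^2n/\Delta^2$. Define
$$w(x)=\frac{\sqrt{x^2+4}-x}{2},\qquad g(x)=\max\{0,\ 1-\sqrt{1+\Delta}\,w(x)\}.$$

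**Corollary 4.1.** In the setting of Theorem 3.2, let $L/n\to\infty$ and $0<\epsilon<1/2$. Then
$$g\Big(\frac{y}{\sqrt r\,\epsilon\sqrt{1-\epsilon^2}}\Big)\ \le\ t^*(\epsilon)\ \le\ g\Big(\frac{2y}{\sqrt r\,\epsilon}\Big)\ <\ 1,$$
with equality on the left for $r=1$. If also $\tau\le0.4$ and $2\Delta\le\tau/(\epsilon\sqrt r)\le1$, then
$$\frac1{64}\cdot\frac{\tau^2n}{\Delta^2r\epsilon^2}\ \le\ \tilde q^*\ \le\ 19\cdot\frac{\tau^2n}{\Delta^2r\epsilon^2}.$$

*Proof.* The function $w$ is decreasing and $w(\kappa)=1/\sqrt v$. So $\kappa>x$ if and only if $t>g(x)$, and $\kappa\ge x$ implies $t\ge g(x)$.

By Theorem 3.2, achievability requires $b\le\epsilon\sqrt{1-\epsilon^2}$. It follows from $2b<\epsilon$, and for $r=1$ from $b<\epsilon\sqrt{1-\epsilon^2}$. This proves the first display.

For the upper bound in the second display, use $g(x)\le1-w(x)\le x/2$. The right side of (3) is convex in $\tau$, so $y\le\sqrt3\,\tau/0.4$ and $y^2\le19\tau^2$.

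For the lower bound, take $x=\tau/(\epsilon\sqrt r)\le1$. By (3), $t^*\ge g(x)$. Since $1-w$ is concave, $g(x)\ge(1-w(1))x-\Delta/2\ge x/8$. ∎

Lemma 3.1 also lets one use existing efficient estimators, at the price of more nodes and a worse dependence on $\tau$.

**Corollary 4.2** (Polynomial time). Let Assumptions 1 and 2 hold, with $\tau$ below a numerical constant. Let $L=\lceil Cn^2\log(n)/\tau\rceil$. Then a polynomial-time rule has error at most $C\sqrt\tau/(t\sqrt r)$ with probability at least $0.9-o(1)$. Here $C$ is numerical.

*Proof.* The filter of [20, Theorem 3.2] takes $\Theta(d\log(d)/\alpha)$ points in $\mathbb R^d$, drawn from a law with covariance at most $\sigma^2I$, of which a small fraction $\alpha$ has been replaced. With probability $0.9$ it finds the mean to within $O(\sigma\sqrt\alpha)$.

By Lemma 3.1 and maximal coupling, with probability $1-o(1)$ the lifts are a $2\tau$-corrupted sample from $G_{P^*}$. Under this law, $XX^\top$ has mean $r(I+(v-1)P^*)$ and covariance at most $2rv^2I$. The filter therefore estimates $P^*$ to within $O(\sqrt\tau/(a\sqrt r))$ in Frobenius norm. Rounding to the nearest rank-$r$ projection at most doubles the error, and $a\ge t$. ∎

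### B. Comparison

Table I omits constant factors and assumes the range of the second display in Corollary 4.1.

**Table I.** Samples per node needed for error $\epsilon$.

| Method | Samples per node | Rounds | Data | Nodes |
|---|---|---|---|---|
| Subspace Median [1] | $\dfrac{nr}{\Delta^2\epsilon^2}$ | one | sub-Gaussian | a constant number suffices |
| Subspace Median of Means [1] | $\dfrac{\tau nr}{\Delta^2\epsilon^2}$ | many | sub-Gaussian | a constant number suffices |
| Algorithm 1 | $\dfrac{\tau^2n}{\Delta^2r\epsilon^2}$ | one | Gaussian spiked | $L/n\to\infty$ |
| Lower bound for eigenvector messages | $\dfrac{\tau^2n}{\Delta^2r\epsilon^2}$ | one | Gaussian spiked | any $L\to\infty$ |

## V. PROOFS

### A. Proof of Lemma 3.1

Drop the node index and write $P=U^*U^{*\top}$. Let $\Phi=O\Lambda O^\top$, with decreasing eigenvalues, random signs, and a uniformly random basis of the kernel. The message $U$ consists of the first $r$ columns of $O$. Split $\Lambda$ into its top $r\times r$ block $\Lambda_1$ and the remaining block $\Lambda_2$. Write
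$$O^\top U^*=\begin{bmatrix}Y/\sqrt n\\ W(I-Y^\top Y/n)^{1/2}\end{bmatrix},\qquad M=W^\top\Lambda_2W,$$
where $Y=\sqrt n\,U^\top U^*$ and $W$ has orthonormal columns. Then
$$U^{*\top}\Phi U^*=\frac{Y^\top\Lambda_1Y}{n}+\Big(I-\frac{Y^\top Y}n\Big)^{1/2}M\Big(I-\frac{Y^\top Y}n\Big)^{1/2}.\tag{4}$$

*Step 1: a typical event.* We have $\sqrt\gamma=\Delta/t>\Delta$, so Claim 2.1 gives $\Lambda_1\to\lambda_+I$. Fix $\Delta'\in(\Delta,\sqrt\gamma)$, and let
$$J=I+\Big(\sqrt{\tfrac{1+\Delta'}{1+\Delta}}-1\Big)P.$$
Then $J\Phi J$ is a sample covariance matrix with gap $\Delta'$. For each eigenpair $(\lambda_i,u_i)$ of $\Phi$,
$$\|J\Phi J\|\ \ge\ \lambda_i\|Ju_i\|^2=\lambda_i\Big(1+\frac{\Delta'-\Delta}{1+\Delta}\|Pu_i\|^2\Big).$$
For $i\le r$, both $\|J\Phi J\|$ and $\lambda_i$ tend to $\lambda_+$. Hence $Y/\sqrt n\to0$. The left side of (4) tends to $(1+\Delta)I$ by the law of large numbers, so $M\to(1+\Delta)I$.

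Singular values are Lipschitz functions of the Gaussian entries. So in each of these limits, a fixed deviation has probability at most $e^{-cn}$ for large $n$. In particular, for each $\zeta>0$, the event
$$\mathcal G_\zeta=\{\|\Lambda_1-\lambda_+I\|\le\zeta,\ \|M-(1+\Delta)I\|\le\zeta\}$$
fails with probability at most $e^{-cn}$. This event depends only on $(\Lambda,W)$.

*Step 2: the conditional law of $Y$.* Call the model with covariance $I$ the null model, and write $\mathbb E_0$ for its expectation. Under it, $O$ is uniform and independent of $\Lambda$. Hence $\Lambda$, $Y$ and $W$ are independent.

Let $p_0$ be the null density of $Y$. By Claim 2.2, it converges locally uniformly to the standard Gaussian density. Since $\det(I-Z^\top Z)\le e^{-\|Z\|_F^2}$, it also satisfies
$$p_0(Y)\le C\exp\big(-(1-o(1))\|Y\|_F^2/2\big).\tag{5}$$

The likelihood ratio of the true model to the null model is proportional to $\exp\big(\frac{\tilde q\Delta}{2(1+\Delta)}\operatorname{tr}(P\Phi)\big)$. By (4), the true conditional density of $Y$ given $(\Lambda,W)$ is therefore proportional to $p_0(Y)e^{h(Y)}$, where
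$$h(Y)=\frac{\tilde q\Delta}{2n(1+\Delta)}\big[\operatorname{tr}(Y^\top\Lambda_1Y)-\operatorname{tr}(Y^\top YM)\big].$$
Since $\lambda_+=(1+\Delta/t)^2$,
$$\frac{\tilde q\Delta}{n(1+\Delta)}(\lambda_+-1-\Delta)\ \to\ \frac{2t+\Delta-t^2}{1+\Delta}=a.$$
Thus, on $\mathcal G_\zeta$,
$$\big|h(Y)-a\|Y\|_F^2/2\big|\le(C\zeta+o(1))\|Y\|_F^2.\tag{6}$$
Because $a<1$, (5) and (6) permit dominated convergence. Let $n\to\infty$ and then $\zeta\to0$. It follows that the true density $p$ of $Y$ converges in $L^1$ to the density of a matrix with independent $\mathcal N(0,v)$ entries.

*Step 3: the whole message.* Under both models, the law of $U$ is invariant under the orthogonal maps that fix $U^*$. Two frames lie in the same orbit exactly when they have the same $Y$. So the likelihood ratio of $U$, and also of $(U,H,\Gamma)$, is
$$R_P=p(Y)/p_0(Y).$$

Under the null model, the lift $X$ is standard Gaussian, by the polar decomposition. Moreover, $Y$ is tight and $U^{*\top}X=Y^\top H(\Gamma^\top\Gamma/n)^{1/2}$. So $\|PX\|_F^2-\|Y\|_F^2\to0$ in null probability. With Step 2, this gives $R_P-\rho_P(X)\to0$ in null probability.

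Both variables are nonnegative with mean one, and the law of $\rho_P(X)$ does not depend on $n$. Hence
$$\mathbb E_0|R_P-\rho_P(X)|=2\,\mathbb E_0(\rho_P(X)-R_P)_+\to0.$$
By rotation invariance, this quantity does not depend on $P$. Part 1 follows. Part 2 follows by the triangle inequality, since $2\,\mathrm{TV}(Q_P,Q_{P'})=\mathbb E_0|R_P-R_{P'}|$ and $2\,\mathrm{TV}(G_P,G_{P'})=\mathbb E_0|\rho_P-\rho_{P'}|$. ∎

### B. The cost of confusing subspaces

**Lemma 5.1** (Two subspaces). For $n\ge2r$,
$$\mathcal S(G_P,G_{P'})\ \ge\ 2T_r\big(\kappa\sqrt r\,\mathrm{SD}_F(P,P')/2\big).$$
Equality holds if only one principal angle is nonzero.

*Proof.* Let the principal angles be $2\phi_i$, and put $s_i=\sin\phi_i$, $c_i=\cos\phi_i$. Choose orthonormal vectors $e_i,p_i$ such that the two subspaces are spanned by the vectors $c_ie_i+s_ip_i$ and $c_ie_i-s_ip_i$, respectively. In the plane $(e_i,p_i)$, a column of $X$ has covariance
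$$\begin{bmatrix}1+(v-1)c_i^2&\pm(v-1)s_ic_i\\ \pm(v-1)s_ic_i&1+(v-1)s_i^2\end{bmatrix},\tag{7}$$
whose determinant is $v$. Different planes are independent. The remaining coordinates are independent of them and have the same law in both cases.

The rows $e_i^\top X$ also have the same law in both cases. Condition on them, and let $z_i\in\mathbb R^r$ be their standardized versions. In units of its conditional standard deviation, $p_i^\top X$ has law $\mathcal N(\pm\kappa s_ic_iz_i,I)$. Therefore
$$\mathcal S(G_P,G_{P'})=2\,\mathbb E\,F\Big(\kappa\sqrt{\textstyle\sum_is_i^2c_i^2\|z_i\|^2}\Big).$$
Now use $\sum_is_i^2c_i^2=\mathrm{SD}_F^2(P,P')/4$ and (2). ∎

The next lemma is the argument of [15], stated as a stochastic comparison.

**Lemma 5.2.** Let $p_1,\dots,p_K$ be unit vectors in $\mathbb R^m$, $m\ge2$, whose convex hull contains $0$. If $z$ is standard Gaussian, then $\max_j\langle p_j,z\rangle$ stochastically dominates $|z_1|$.

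*Proof.* Remove repeated vectors, and divide the unit sphere into the Voronoi cells of the $p_j$. The hull condition gives $\max_j\langle p_j,x\rangle\ge0$ for all $x$. So each cell lies in the hemisphere centered at its $p_j$. Each cell is also star-shaped about $p_j$.

Use polar coordinates about $p_j$ in each cell. The angle $\alpha$ from $z/\|z\|$ to the nearest $p_j$ then has density $\omega(\alpha)\sin^{m-2}\alpha$ on $[0,\pi/2]$, with $\omega$ nonincreasing. For an antipodal pair, $\omega$ is constant. Hence $\alpha$ is stochastically no larger than it is for an antipodal pair. Multiplying $\cos\alpha$ by the independent variable $\|z\|$ proves the lemma. ∎

**Lemma 5.3** (Many hypotheses).

1. For points $m_1,\dots,m_K$ in Euclidean space, with average $\bar m$,
$$\mathcal S\big(\mathcal N(m_1,I),\dots,\mathcal N(m_K,I)\big)\ \ge\ 2F\Big(\sqrt{\tfrac1K\textstyle\sum_j\|m_j-\bar m\|^2}\Big).$$
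2. Let $r=1$ and $u_j=\cos\phi\,e+\sin\phi\,p_j$, with $\phi\in[0,\pi/2]$. Suppose $e$ is a unit vector and the $p_j$ are unit vectors orthogonal to $e$ whose convex hull contains $0$. Then
$$\mathcal S\big(G_{u_1u_1^\top},\dots,G_{u_Ku_K^\top}\big)\ \ge\ 2T_1(\kappa\sin\phi\cos\phi).$$

*Proof.* For part 1, place the origin at the center of the smallest ball containing the points. Its radius $R$ satisfies $R^2\ge\frac1K\sum_j\|m_j-\bar m\|^2$. The points on its boundary have $0$ in their convex hull. Keeping only those points and using Lemma 5.2 gives
$$\mathcal S\ \ge\ \mathbb E\,e^{R|z_1|-R^2/2}=2F(R).$$

For part 2, let $X$ be standard Gaussian and put $z_0=\langle e,X\rangle$. Then
$$\max_j|\langle u_j,X\rangle|\ \ge\ \cos\phi\,|z_0|+\sin\phi\,\max_j\langle p_j,\operatorname{sign}(z_0)X\rangle.$$
By Lemma 5.2, applied conditionally on $z_0$, the right side stochastically dominates $\cos\phi\,|z_0|+\sin\phi\,|z_1|$. This is exactly the maximum for a pair $\cos\phi\,e\pm\sin\phi\,p$. The density (1) increases with $|\langle u,X\rangle|$, so $\mathcal S$ is at least its value for that pair. Lemma 5.1 gives that value. ∎

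### C. Proof of Theorem 3.2, part 1

Choose $\phi\in(0,\pi/4)$ with $\epsilon<\sin\phi<\epsilon_0$. Then $\sin\phi\cos\phi<b$. Let $P_+$ and $P_-$ share $r-1$ directions, and let their last directions be $\cos\phi\,e\pm\sin\phi\,p$.

Put $d_n=\mathrm{TV}(Q_{P_+},Q_{P_-})$. By Lemmas 3.1 and 5.1,
$$d_n\ \to\ 2T_r(\kappa\sqrt r\sin\phi\cos\phi)-1\ <\ 2T_r(y)-1=\frac\tau{1-\tau}.$$

Make each node Byzantine independently with probability $d_n/(1+d_n)$. This probability has a limit below $\tau$, so at most $\tau L$ nodes are chosen with probability $1-o(1)$.

When the truth is $P_\pm$, each Byzantine node sends an independent draw from $(Q_{P_\mp}-Q_{P_\pm})_+/d_n$. In both cases the $L$ messages are i.i.d. with law
$$\frac{\max(Q_{P_+},Q_{P_-})}{1+d_n}.$$
So the output has the same law in both cases.

The top $r$ eigenvalues of $(P_++P_-)/2$ sum to $r-\sin^2\phi$. Hence every output $\hat P$ satisfies
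$$\tfrac12\mathrm{SD}_F^2(\hat P,P_+)+\tfrac12\mathrm{SD}_F^2(\hat P,P_-)\ \ge\ \sin^2\phi.$$
For one of the two truths, the error is therefore at least $\sin\phi$ with probability at least $1/2$. Averaging over the random set gives a fixed set of at most $\tau L$ nodes for which this probability is at least $1/2-o(1)$. ∎

### D. Proof of Theorem 3.2, parts 2 and 3

*Step 1: the candidate set.* Fix $K$ and a small $\eta$. Parametrize each projection by a basis matrix. By Claim 2.3, $\mathcal E_K$ has VC dimension $O(n)$.

The good lifts are i.i.d. and $L/n\to\infty$. By Claim 2.3 and Lemma 3.1, with probability $1-o(1)$ their empirical measure is within $\eta$ of $G_{P^*}$ on all of $\mathcal E_K$. On this event $P^*\in\mathcal C$, whatever the attack. The set $\mathcal C$ is compact, and the error is at most
$$R=\max_{P\in\mathcal C}\mathrm{SD}_F(P_0,P).$$

Take any $P_1,\dots,P_K\in\mathcal C$. By (1), $G_{P_j}$ has the largest density on the cell $E_j$. Since $\sum_j\nu(E_j)=1$,
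$$\mathcal S(G_{P_1},\dots,G_{P_K})=\sum_jG_{P_j}(E_j)\ \le\ \frac{1+K\eta}{1-\tau}=:2T_r(y').\tag{8}$$
Put $b'=y'/(\kappa\sqrt r)$. For fixed $K$, we have $y'\to y$ and $b'\to b$ as $\eta\to0$.

By (8) and Lemma 5.1, $\mathcal C$ has diameter at most $2b'$. Hence
$$R\le2b'.\tag{9}$$
This proves $\epsilon^*\le2b$. From now on assume $R>0$.

*Step 2: the farthest candidates surround the output.* Let $U_0$ be a basis of $P_0$, and let $U_\perp$ be a basis of its orthogonal complement. Put $B_P=U_\perp^\top PU_0$. Call $P\in\mathcal C$ a *contact point* if $\mathrm{SD}_F(P_0,P)=R$.

Moving $P_0$ to the span of $U_0+sU_\perp Z$ changes $\mathrm{SD}_F^2(P_0,P)$ at rate $-2\langle B_P,Z\rangle$ at $s=0$. Suppose $0$ were outside the convex hull of the matrices $B_P$ of the contact points. Then a separating $Z$ and a small $s$ would reduce $R$, by compactness. So there is a dist$\pi$ribution $\pi$ on contact points with
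$$\mathbb E_\pi B_P=0.\tag{10}$$

*Step 3: rank one.* Let $b<\sqrt3/4$. For small $\eta$, we can write $b'=\sin\phi_1\cos\phi_1$ with $\phi_1<\pi/6$. Put $R=\sin\phi$. By (9), $\phi\le2\phi_1$.

The contact points are spanned by unit vectors $u=\cos\phi\,U_0+\sin\phi\,p$, and (10) says that $\mathbb E_\pi p=0$. Sampling $K$ times from $\pi$ shows that there are $u_1,\dots,u_K$ whose average has squared norm at most $\cos^2\phi+1/K$.

Write the point of smallest norm in their convex hull as $\cos\phi'\,e$, with $e$ a unit vector. Then
$$\cos^2\phi\ \le\ \cos^2\phi'\ \le\ \cos^2\phi+1/K.$$
The $u_j$ that carry positive weight in this point satisfy $\langle u_j,e\rangle=\cos\phi'$. Their components orthogonal to $e$ have weighted average zero. Lemma 5.3(2) and (8) now give $\sin\phi'\cos\phi'\le b'$; this is trivial if $\phi'=0$.

Since $\phi'\le\phi\le2\phi_1<\pi/2-\phi_1$, we conclude that $\phi'\le\phi_1$. Thus
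$$R^2\le\sin^2\phi_1+1/K.$$
Letting $\eta\to0$ and then $K\to\infty$ proves part 3.

*Step 4: any rank.* If $b>1/16$, the bound $2b$ already proves part 2 with $C_\tau\ge4$. So assume $b\le1/16$. Take $K=\lceil b^{-1/2}\rceil$, and take $\eta$ small enough that $b'\le2b$. Then $R\le1/4$.

For a contact point $P$, define an approximation $\tilde G_P$ by
$$U_0^\top X=\sqrt v\,A,\qquad U_\perp^\top X=\kappa B_PA+N,$$
where $A$ and $N$ are independent standard Gaussian matrices.

Let $s_i,c_i$ now be the sines and cosines of the principal angles between $P$ and $P_0$, so that $\sum_is_i^2=R^2$. In the $i$th principal plane, a column has covariance $\Sigma_i$ under $G_P$, given by (7) with the plus sign. Under $\tilde G_P$ it has covariance
$$\tilde\Sigma_i=\begin{bmatrix}v&(v-1)s_ic_i\\(v-1)s_ic_i&1+\kappa^2s_i^2c_i^2\end{bmatrix}.$$
Both determinants equal $v$. The Kullback–Leibler divergence in this plane is therefore
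$$\tfrac12\big(\operatorname{tr}(\tilde\Sigma_i^{-1}\Sigma_i)-2\big)=-\frac{\det(\Sigma_i-\tilde\Sigma_i)}{2v}=\tfrac12\kappa^2s_i^4(1-ac_i^2).$$
Sum over the planes and the $r$ columns. Pinsker's inequality and (9) give
$$\mathrm{TV}(G_P,\tilde G_P)\ \le\ \kappa\sqrt r\,R^2/2\ \le\ 2y'b'.\tag{11}$$

Every contact point has $\|B_P\|_F^2=\sum_is_i^2c_i^2\ge R^2(1-R^2)$. Sampling from $\pi$ and using (10), we obtain contact points $P_1,\dots,P_K$ for which
$$\Omega=\frac1K\sum_j(B_{P_j}-\bar B)^\top(B_{P_j}-\bar B)$$
has trace at least $(1-1/K)R^2(1-R^2)$. Here $\bar B$ is the average of the $B_{P_j}$.

The law of $A$ is the same under all the $\tilde G_{P_j}$. Given $A$, they are Gaussian shifts with means $\kappa B_{P_j}A$. Apply Lemma 5.3(1), diagonalize $\Omega$, and use (2):
$$\mathcal S(\tilde G_{P_1},\dots,\tilde G_{P_K})\ \ge\ 2\,\mathbb E\,F\Big(\kappa\sqrt{\operatorname{tr}(A^\top\Omega A)}\Big)\ \ge\ 2T_r(xy'),$$
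where
$$x=\frac R{b'}\sqrt{(1-1/K)(1-R^2)}\ \le\ 2.$$

Replacing one measure changes $\mathcal S$ by at most the total variation distance. So (8) and (11) imply
$$T_r(xy')-T_r(y')\le Ky'b'.$$
Student's density is at least $e^{-s^2}/\pi$ at the point $s$, for every $r$. Hence $x\le1+\pi e^{4y'^2}Kb'$. Letting $\eta\to0$ gives
$$\epsilon^*\ \le\ b\,\frac{1+\pi e^{4y^2}Kb}{\sqrt{(1-1/K)(1-4b^2)}}\ \le\ b\big(1+C_\tau\sqrt b\big).$$
The last step uses (3) to bound $y$ in terms of $\tau$ alone. ∎

### E. Proof of Theorem 3.3

Use the notation of Sec. V-A. By (6), we can fix $\zeta$ so small that, on $\mathcal G_\zeta$ and for large $n$,
$$0\le h(Y)\le a'\|Y\|_F^2/2\qquad\text{with }a'<1.$$
Condition every node on this event. Doing so changes the joint law by at most $Le^{-cn}=o(1)$ in total variation.

The normalizing constant of $p_0e^h$ is at least one. So, by (5), the conditional law of $Y$ given $(\Lambda,W)$ has Kullback–Leibler divergence at most
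$$\int h\,e^{h}\,p_0\le C$$
from its null law. By convexity, and the invariance used in Step 3 of Sec. V-A, each conditioned message has divergence at most $C$ from a uniform frame. The mutual information between $P^*$ and all the messages is thus at most $CL=o(n)$.

Fix $\xi>0$. For any fixed $\hat P$ and uniform $P^*$, concentration on the sphere gives $\Pr(\operatorname{tr}(\hat PP^*)\ge\xi)\le e^{-cn}$ for large $n$. By Fano's inequality, the output $\hat P$ of any rule satisfies
$$\Pr\big(\operatorname{tr}(\hat PP^*)\ge\xi\big)\ \le\ \frac{CL+\log2}{cn}+o(1)\ \to\ 0.\qquad∎$$

## VI. CONCLUSIONS AND OPEN QUESTIONS

For Gaussian spiked data and many nodes, resilient aggregation does not require accurate local subspaces. The messages of Subspace Median already suffice below the local spectral threshold. The Byzantine nodes then impose an explicit error floor, which decreases with the rank and vanishes as the threshold is approached.

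Several questions remain open.

- For $r>1$, we have matched $\epsilon_0$ only to leading order. We do not know whether $\epsilon^*=\epsilon_0$.
- We do not know whether the sharp constant can be reached in polynomial time, or what the error is when $L/n$ tends to a positive constant.
- The lower bounds remain valid if the Byzantine set may be chosen after seeing the data. The sharp constant for that stronger attack is not determined here.
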